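\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Reconstructing Random Trees from Subpolynomially Many Traces in the Tree Edit Distance Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many traces are needed to learn a random tree of unknown topology in the tree edit distance model. The tree is a critical Galton--Watson tree with exponential offspring tails, conditioned to have $n$ nodes. This includes uniformly random Cayley, plane and binary trees. For every fixed deletion probability $q\in(0,1)$, we show that with high probability $\exp((\log n)^{3/4+o(1)})$ traces recover the topology and an arbitrary binary labeling up to isomorphism, even when the traces do not reveal the order of siblings. We also show that $\exp(\Omega(\sqrt{\log n}))$ such unordered traces are necessary. When the traces keep their order, $\exp((\log n)^{1/2+o(1)})$ of them recover the ordered tree. The bounds concern the number of traces and not the running time.
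\end{abstract}

\section{Introduction}
Tree trace reconstruction was introduced by Davies, R\'acz and Rashtchian~\cite{DRR} as the problem of learning the labels of a known tree. Maranzatto~\cite{Mar} reduced that problem to strings, and asked what happens when the topology is unknown. We answer the average-case version of this question: almost every tree can be learned from $n^{o(1)}$ traces.

\subsection{Random strings}
A trace of a string is obtained by deleting each bit independently with probability $q$. Peres and Zhai~\cite{PZ} for $q<1/2$, and Holden, Pemantle and Peres~\cite{HPP} for all $q<1$, showed that a uniformly random string can be recovered from $n^{o(1)}$ traces. Their algorithms work from left to right, using the part of the string that is already known to align the traces.

\subsection{Random trees}
All trees are finite and rooted, and each node of the unknown tree carries one bit. We fix $q\in(0,1)$ and put $p=1-q$.

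\begin{definition}[traces]
In the tree edit distance (TED) model, each non-root node is deleted independently with probability $q$, and each surviving non-root node becomes a child of its nearest surviving proper ancestor. An \emph{ordered trace} keeps the left-to-right order of the survivors. An \emph{unordered trace} is given only up to isomorphism of rooted labeled trees.
\end{definition}

From unordered traces, the goal is to recover the tree up to isomorphism. This is the natural setting when branches can move freely, as in a molecule. A traversal no longer turns the problem into one about strings, since different traces are traversed in unrelated orders.

\begin{definition}[random trees]\label{def:gw}
Let $\xi$ be a non-constant random variable on $\{0,1,2,\dots\}$ with $\E\xi=1$ and $\E e^{t\xi}<\infty$ for some $t>0$. Let $G$ be the Galton--Watson tree with offspring law $\xi$, and let $G_n$ be $G$ conditioned to have $n$ nodes.
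\end{definition}

Poisson, geometric and binomial offspring give the uniformly random rooted Cayley tree, plane tree and binary tree~\cite{Jan}. We always assume that $n$ is large and that $\Pr(|G|=n)>0$. The learner knows $n$, $q$ and the law of $\xi$, and constants may depend on the last two.

\subsection{Our results}
\begin{itemize}
\item Our main result is Theorem~\ref{thm:main} in Section~\ref{sec:learn}. With probability at least $1-1/n$, the tree $G_n$ is such that its topology and any labeling of it can be recovered from $\exp((\log n)^{3/4+o(1)})$ unordered traces.
\item In the same section we show that $\exp((\log n)^{1/2+o(1)})$ ordered traces recover $G_n$ with its order and any labeling (Corollary~\ref{cor:ordered}).
\item In Section~\ref{sec:lower} we show that $\exp(c\sqrt{\log n})$ unordered traces recover $G_n$ with probability $o(1)$, whether the labels are constant or uniformly random. So the answer for unordered traces is $\exp((\log n)^{\Theta(1)})$.
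\end{itemize}

The upper bound passes through three scales. First, subtree sizes allow all traces to be aligned exactly along a skeleton, which cuts the tree into pieces of polylogarithmic size (Sections~\ref{sec:typical} and~\ref{sec:align}). After this, we can count any $k$-node pattern exactly from $(k\log n)^{O(k)}$ traces. Second, many nodes are identified within their piece by a very small neighborhood, and these nodes cut the tree into cells of size $(\log n)^{1+o(1)}$. Third, a cell can be a worst-case tree, and reading it whole would be too expensive. We therefore begin, in Section~\ref{sec:patterns}, by showing that every tree with $s$ nodes is determined by its patterns with $O(s^{3/4})$ nodes.

\section{Related Work}
For worst-case strings, Burudgunte, Valiant and Wang~\cite{BVW} proved that quasipolynomially many traces suffice, and a recent preprint~\cite{OAI} gives a superpolynomial lower bound. For random strings, Rubinstein~\cite{Rub} obtained $\exp(\tilde O(\log^{1/5}n))$ traces by a reduction to a worst-case problem of logarithmic length. Our upper bound has the same general plan, but both the alignment and the worst-case problem are different for trees.

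Davies et al.~\cite{DRR} and Brailovskaya and R\'acz~\cite{BR} study ordered trees of known topology. The former use subtree sizes to align traces of complete trees of large degree. Maranzatto~\cite{Mar} showed that random labels on a known ordered tree need only $\exp(O(\log^{1/3}n))$ traces, and studied unknown topologies in special families. We know of no earlier subpolynomial bound for learning a random topology.

We borrow several ideas. The use of moments to compare sequences follows Krasikov and Roditty~\cite{KR}. Lemma~\ref{lem:count} adapts to trees the polynomial that Chen et al.~\cite{CDLSS} use to count contiguous substrings. Assembling a structure from unique neighborhoods is the basic method of shotgun assembly~\cite{MR}. Finding a small hard instance inside a random one is the usual route to average-case lower bounds~\cite{HL}, and our hard instance is in the spirit of Prouhet's doubling construction.

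\section{Determining a tree from its patterns}\label{sec:patterns}
In this section trees are unordered and their labels come from any finite alphabet. We write $x\prec y$ if $x$ is a proper ancestor of $y$, and $x\preceq y$ if equality is allowed. The subtree at $v$ is $T_v$, and the \emph{size} and \emph{height} of $v$ are those of $T_v$.

\begin{definition}[patterns]
A \emph{$k$-pattern} is a conjunction of conditions on at most $k$ node variables, each of one of the forms
\begin{center}
$x=y$; \quad $x\prec y$; \quad $x$ has label $a$; \quad $x$ is the parent of $y$;\\
the set of children of $x$ is $\{y_1,\dots,y_j\}$, where $j\ge0$.
\end{center}
Its \emph{count} in $T$ is the number of satisfying assignments. The \emph{$k$-deck} of $T$ is the list of the counts of all $k$-patterns. A function of $T$ has \emph{degree} at most $k$ if it is a real linear combination of these counts.
\end{definition}

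We use the same term for functions of a tree with marked nodes. Marked nodes may occur in the conditions and do not count towards $k$. Degrees are subadditive under products, and summing over a marked node adds one. The size and depth of a marked node have degree $1$. The function $f(T_v)$ has degree at most $\deg f$, since each variable $x$ can be given the factor $\one[v=x]+\one[v\prec x]$. The indicator that $T_v$ is isomorphic to a given tree $\tau$ has degree less than $|\tau|$: count the isomorphisms, enforcing distinctness by factors $1-\one[x=y]$, and divide by $|\mathrm{Aut}\,\tau|$. Hence $\one[|T_v|\le\kappa]$ has degree at most $\kappa$.

A family of trees is \emph{$k$-independent} if every real function on it is the restriction of a function of degree at most $k$. The first lemma passes from trees to multisets of trees. For a multiset $X$, write $f(X)=\sum_{A\in X}f(A)$.

\begin{lemma}\label{lem:multi}
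Let $\mathcal A$ be a set of trees, any $m\ge2$ of which are $wm^{3/4}$-independent. Take $r\ge2$ distinct multisets, each with $b$ elements from $\mathcal A$. Every function on these multisets is a linear combination of products $f_1(X)\cdots f_t(X)$ with $0\le t<r$ and $\sum_i\deg f_i\le w(rb)^{3/4}$.
\end{lemma}
\begin{proof}
Call $\sum_i\deg f_i/w$ the \emph{cost} of a product. By duality, it suffices to show that each nonzero weighting $\mu$ of the multisets is detected by an allowed product $\Pi$, meaning that $\sum_X\mu(X)\Pi(X)\ne0$. We may add constants to the factors, since the result can be expanded. We induct on $r$ and assume that all weights are nonzero. A single multiset is detected at cost $0$.

Remove the common part of the multisets, which changes each $f(X)$ by a constant and does not increase $b$. Put $W=rb$, and let $m$ be the number of distinct elements that remain. The multiplicity of any one element is a factor of cost at most $m^{3/4}\le W^{3/4}$. So we may assume that
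\begin{equation}\label{eq:moment}
\sum_X\mu(X)=0\quad\text{and}\quad\sum_X\mu(X)X=0,
\end{equation}
where multisets are viewed as vectors.

Choose an element whose total multiplicity $\nu$ is smallest, so that $m\le W/\nu$. Suppose that its multiplicity takes $d+1\ge2$ values, and that the rarest value is taken by $r'$ multisets. Then $r'\le r/(d+1)$ and $\nu\ge r'd(d+1)/2$. With $d$ factors we restrict $\mu$ to these $r'$ multisets, at cost $d(W/\nu)^{3/4}$. By induction, finishing costs at most $(W/(d+1))^{3/4}$. We now bound the total cost, divided by $W^{3/4}$.

\begin{enumerate}
\item If $r'=1$, it is at most $d\,(2/(d(d+1)))^{3/4}\le1$.
\item If $r'\ge2$ and $d\ge2$, it is at most $(d^{1/4}+1)(d+1)^{-3/4}<0.97$.
\item If $r'\ge2$, $d=1$ and $\nu\ge4$, it is at most $4^{-3/4}+2^{-3/4}<0.95$.
\item Let $r'\ge2$, $d=1$ and $\nu=3$, so $r'\le3$. If the restricted weighting violates~\eqref{eq:moment}, at most one more factor detects it, for a total of $2\cdot3^{-3/4}<1$. Otherwise it lies on three collinear multisets, and $r\ge6$. An element whose multiplicity varies among these three has three distinct multiplicities, with sum at least $3$. So there are at most $b\le W/6$ such elements, and two factors isolate one multiset. The total is at most $3^{-3/4}+2\cdot6^{-3/4}<0.97$.
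\item The last case is $r'=\nu=2$ and $d=1$, so $r\ge4$. Call an element \emph{double} if its total multiplicity is $2$. By~\eqref{eq:moment}, a double element lies in two multisets of opposite weights. Choose $X$ and $Y$ sharing the largest number $o$ of double elements, and suppose that they differ on $y$ elements. Then $y\le2(b-o)$. Each of the other $r-2$ multisets can share double elements with only one of $X$ and $Y$, so at most $(r-2)o$ of the $y$ elements are double. Therefore
\[
W\ge2m+y-(r-2)o\ge2m+ry/2-(r-2)b.
\]
Since $r\ge4$ and $2m\le W$, this gives
\[
m+y\le m+\frac{2}{r}(W-2m)+\frac{2(r-2)}{r^2}W\le\frac34W.
\]
One factor of cost $m^{3/4}$ restricts $\mu$ to $\{X,Y\}$, and one of cost $y^{3/4}$ separates $X$ from $Y$. By concavity, the total is at most $2(3/8)^{3/4}<0.96$.
\end{enumerate}
In each case fewer than $r$ factors are used.
\end{proof}

We also need a theorem of Borwein, Erd\'elyi and K\'os~\cite{BEK}: a polynomial $\sum_{i\le s}a_iz^i$ with $|a_i|\le1$ and $a_0\ne0$ vanishes at $1$ to order $O(\sqrt{s(1-\log|a_0|)})$. It has the following consequence.
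\begin{itemize}
\item[(M)] Two distinct sequences in $\{0,\dots,s\}^s$ differ in a moment $\sum_i a_i\,i^j$ with $j=O(\sqrt{s\log s})$.
\end{itemize}

\begin{theorem}\label{thm:deck}
There is an absolute constant $K$ such that any $r\ge2$ non-isomorphic trees with $s$ nodes each are $K(rs)^{3/4}$-independent. In particular, a tree with $s$ nodes is determined by its $O(s^{3/4})$-deck.
\end{theorem}
\begin{proof}
Let $K(s)\ge1$ be the least constant that works for trees of any common size $u\le s$. Such trees are always $u$-independent. So $K(s)\le s^{1/4}$, and we may assume $r<u^{1/3}$. It suffices to prove, for large $s$, that
\begin{equation}\label{eq:rec}
K(s)\le K(s/2)+O(s^{-1/6}\log s).
\end{equation}
Take $r$ trees of size $u\in(s/2,s]$. By triangularity, it is enough to find, for each nonempty subfamily, a function of the required degree that is nonzero on exactly one of its members.

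\emph{The decomposition.} Call a node \emph{large} if its size exceeds $\sqrt s$, and let $g(v)$ be the number of large children of $v$. A large node is \emph{special} if $g(v)\ne1$. Each tree has at most $2\sqrt s$ special nodes, and the topmost one is an ancestor of the others. The \emph{end} is the lowest special node of size greater than $s/2$. If there is none, we call the tree \emph{light}, and the end is the topmost special node. The \emph{spine} is the path from the root to the end.

The \emph{parts} are the subtrees at large, off-spine children of spine nodes. The \emph{frame} lists, for each spine node in order, its label, the multiset of subtrees at its non-large children, and the multiset of the sizes of its parts. The parent of a part is special, and a special spine node is the only special node of its size in its tree.

Let $\Sigma$ be the set of sizes of special nodes in the family. For $\sigma\in\Sigma$, let $I_\sigma$ be the Lagrange polynomial that is $1$ at $\sigma$ and $0$ on the rest of $\Sigma$. The function
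\[
\psi_\sigma(v)=\one[v\text{ is large}]\,(1-g(v))\,I_\sigma(|T_v|)
\]
has degree $O(r\sqrt s)$. On the family, it is nonzero exactly at special nodes of size $\sigma$.

\emph{Separating frames.} We claim that two members agreeing on all functions of degree $O(\sqrt{s\log s})$ have the same frame. Form the functions $\psi_\sigma$ for these two trees alone. The sums $\sum_v\psi_\sigma(v)$, for $\sigma>s/2$ and for $\sigma=\max\Sigma$, show that their ends have the same size and the same value of $g$. So a multiple of one $\psi_\sigma$ is the indicator of the end in both trees. Summing it over the descendants of a node gives the indicator of the spine.

Now consider the following features of a spine node: the indicator of a given label, the number of children whose subtree is a given tree of size at most $\sqrt s$, and the number of parts of a given size. Each has degree $O(\sqrt s)$. For the last one, interpolate over the at most $2\sqrt s$ part sizes in the two trees. Multiplying a feature by the $j$th power of the depth and summing over the spine gives its $j$th moment. The claim follows from (M).

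Thus, as long as two remaining members have different frames, we can multiply by a function of degree $O(\sqrt{s\log s})$ that vanishes on one and not on the other. After total degree $O(r\sqrt{s\log s})$, the remaining members have the same frame.

\emph{Separating parts.} The \emph{type} of a part consists of its size and the depth of its parent. Each remaining tree has $b_i$ parts of type $i$, each of size $\sigma_i$, where $\sum_ib_i\sigma_i\le u$. Go through the types in turn. If the remaining trees have $a_i\ge2$ different multisets of parts of type $i$, keep only the trees with the least frequent one. One tree is left at the end, and $\prod_ia_i\le r$. In particular, at most $\log_2r$ types are used.

Suppose that the theorem holds for the parts with constant $K'$. Let $v$ be the parent of the parts of type $i$, and let $X$ be their multiset. The frame determines the sizes of the children of $v$, which take at most $\sqrt{2s}$ values. The children of size $\sigma_i$ are exactly the roots of these parts, because a spine child of $v$ has size greater than $s/2$. By interpolation on the size of a child, $f(X)$ has degree at most $\deg f+O(\sqrt s)$ when $v$ is marked. The indicator of $v$ is a multiple of some $\psi_\sigma$. By Lemma~\ref{lem:multi}, the step for type $i$ therefore has degree at most $K'(a_ib_i\sigma_i)^{3/4}+O(r\sqrt s)$. H\"older's inequality, over the types used, gives
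\[
\sum_i(a_ib_i\sigma_i)^{3/4}\le\Big(\sum_ia_i^3\Big)^{1/4}u^{3/4}\le(ru)^{3/4}.
\]
All other terms add up to $O(r\sqrt s\log s)=O(s^{-1/6}\log s)\,(ru)^{3/4}$.

So the family satisfies the theorem with constant $K'+O(s^{-1/6}\log s)$. The parts of a light tree have size at most $s/2$. The parts of any tree have size at most $s/2$ or are light. Applying the bound first to light trees and then to all trees proves~\eqref{eq:rec}.
\end{proof}

\section{Properties of a typical tree}\label{sec:typical}
Let $C$ be a large constant depending on $\xi$, let $L=\log n$, and put
\begin{gather*}
\ell=\lceil L^3\rceil,\qquad J=\lceil CL\rceil,\qquad D=14J\ell,\qquad H=\lceil3D/p\rceil,\\
R=3\lceil CHL\rceil,\qquad N=\lceil9CR^2L\rceil,\qquad h=\lceil C\log N\rceil,\qquad S=Ch^8L.
\end{gather*}
All of these are $L^{O(1)}$. Moreover $h=O(\log\log n)$ and $S<R$.

Let $B_d(v)$ consist of the nodes of $T_v$ within distance $d$ of $v$. For integers $a<b$, let $m(v;a,b)$ be the size of the $(b\ell)$th ancestor of $v$ minus the size of its $(a\ell)$th ancestor. The \emph{profile} of $v$ lists the sizes of generations $1,\dots,h$ of $T_v$. A node $v$ is \emph{tall} if its height is at least $h$, and \emph{fat} if $|B_h(v)|>h^4$. A node of a set $W$ is \emph{bad in $W$} if it is fat, or if it is tall and another node of $W$ has the same profile.

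\begin{definition}[typical trees]
A tree with $n$ nodes is \emph{typical} if the following hold.
\begin{itemize}
\item[(T1)] $|B_d(v)|\le Cd^2L$ for all $v$ and all $d\ge1$.
\item[(T2)] On every downward path with $R/3$ nodes, some node other than the last has a child off the path of height at least $H$.
\item[(T3)] If $u$ and $v$ have depth at least $7J\ell$ and are at distance more than $D$, then $m(u;7j+3,7j+4)>3\,m(v;7j,7j+7)$ for some $0\le j<J$.
\item[(T4)] For every $v$, the sum of $|B_h(u)|$ over the nodes $u$ that are bad in $B_{3R}(v)$ is at most $S$.
\end{itemize}
\end{definition}

These conditions involve neither the labels nor the order of siblings.

\begin{lemma}\label{lem:typical}
$G_n$ is typical with probability at least $1-1/n$.
\end{lemma}
\begin{proof}
We use the standard estimates $\Pr(|G|=n)=\Theta(n^{-3/2})$, $\Pr(|G|>t)=\Theta(t^{-1/2})$ and $\Pr(\mathrm{height}(G)\ge t)=\Theta(1/t)$; see~\cite{Jan,LPP}. We work in $G$ and pay a factor $O(n^{3/2})$ for the conditioning. If the $i$th node of $G$ in breadth-first order exists, its subtree is a copy of $G$. So for (T1), (T2) and (T4) it suffices to bound the failure probability at the root of $G$ by $O(n^{-5})$.

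(T1). The generating function $f$ of $\xi$ satisfies $f(1+x)\le1+x+O(x^2)$ for small $x\ge0$. The numbers $x_j=\E e^{t|B_j|}-1$ satisfy $x_0=e^t-1$ and $1+x_{j+1}=e^tf(1+x_j)$. If $t=c/d^2$ with $c$ small, induction gives $x_j\le3(j+1)t$ for $j\le d$. Hence
\begin{equation}\label{eq:ball}
\E\exp(c|B_d|/d^2)\le2.
\end{equation}
Apply Markov's inequality for each $d\le n$.

(T2). Summing over the nodes at a given depth and taking expectations amounts to considering one path on which the offspring numbers are size-biased~\cite{LPP}. The nodes of this path, other than the last, carry independent side forests. Each forest consists of $\hat\xi-1$ independent copies of $G$, where $\Pr(\hat\xi=i)=i\Pr(\xi=i)$. It contains a tree of height at least $H$ with probability $\Omega(1/H)$. So the expected number of violating paths from the root is at most $n^{-5}$.

(T3). Fix the depths of $u$, $v$ and their lowest common ancestor $w$, in at most $n^3$ ways. We size-bias along both paths. This gives an extra factor $\E\,\xi(\xi-1)$ if the paths branch at $w$, and all path nodes other than $u,v,w$ carry independent side forests as above. One of $u$ and $v$ is more than $7J\ell$ below $w$. So the first $7J\ell$ proper ancestors of $u$ are disjoint from those of $v$. After discarding at most one value of $j$ that involves $w$, the inequalities in (T3) are independent events, and the two sides of each are independent.

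The number $m(v;7j,7j+7)$ is $7\ell$ plus the total size of $7\ell$ side forests. Since $\E\min(|G|,t)=O(\sqrt t)$, it is at most $A\ell^2$ with probability at least $1/2$, for a suitable constant $A$. Among the $\ell$ side forests counted by $m(u;7j+3,7j+4)$, one has size greater than $3A\ell^2$ with probability $\Omega(1)$. So each inequality holds with probability $\Omega(1)$, and the expected number of violating pairs is at most $n^3e^{-\Omega(J)}\le n^{-5}$.

(T4). By (T1) we may assume $|B_{3R}|\le N$. We first treat fat nodes. Fix a residue modulo $h+1$, and list in breadth-first order the first $N$ nodes whose depths have that residue. Given the preceding ones, each has a fresh copy of $B_h$ below it. For $Z=|B_h|\one[|B_h|>h^4]$, inequality~\eqref{eq:ball} gives
\[
\E e^{cZ/(2h^2)}\le1+2e^{-ch^2/2}\le1+1/N.
\]
So the sum of these variables is $O(h^2L)$, except with probability $n^{-6}$. Over all residues, fat nodes contribute $O(h^3L)$.

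Call a tall, non-fat node of $B_{3R}$ a \emph{repeat} if an earlier node in breadth-first order has the same profile. At least half of the non-fat bad nodes are repeats. The $h$-ball of a repeat meets the $h$-balls of at most $h+h^4$ nodes. So if there are $2h^4t$ repeats, then $t$ of them have disjoint $h$-balls. Fix the breadth-first indices of these $t$ nodes and of their earlier partners, in at most $N^{2t}$ ways.

Reveal the offspring numbers in breadth-first order. Let $u$ be one of the chosen nodes, and let $1\le i\le h$. When we reach the last node of generation $i-1$ below $u$, the size of generation $i$ below the partner of $u$ is already known. So at most one value of the next offspring number allows the profiles to agree. These steps can be recognized from the past, and disjointness gives $th$ distinct ones. With $\gamma=\max_i\Pr(\xi=i)<1$, the total probability is at most $N^{2t}\gamma^{th}\le e^{-t}$. Taking $t=\lceil5L\rceil$, the non-fat bad nodes contribute at most $4h^8t$, except with probability $n^{-5}$.
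\end{proof}

\section{Aligning unordered traces}\label{sec:align}
Fix a typical tree $T$. Call a trace \emph{regular} if, for every set $A$ that is a downward path or a difference $T_u\setminus T_w$ with $u\prec w$, the number of survivors in $A$ is within $4\sqrt{|A|L}$ of $p|A|$. By Hoeffding's inequality, a trace is regular with probability at least $1-n^{-10}$.

We will locate certain deep nodes in each trace, but only up to distance $D$. This error has no effect on their common ancestors, which is why the resulting alignment is exact.

\begin{lemma}\label{lem:align}
For each regular trace $Y_0$ there are an ancestor-closed set of nodes of $T$ containing the root, called the skeleton, and a marking of the skeleton nodes, with the following properties.
\begin{enumerate}
\item Given only the unordered traces $Y_0$ and $Y$, where $Y$ is regular, one can determine which nodes of $Y$ are in the skeleton and what their marks are.
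\item Give each node off the skeleton the mark of its nearest skeleton ancestor. The nodes with a given mark form a connected set of height less than $R$, called a piece.
\end{enumerate}
\end{lemma}
\begin{proof}
For each node of height exactly $D$ in $Y_0$, choose a descendant $u_i$ at distance $D$ in $Y_0$. We call the $u_i$ \emph{landmarks}. Let $a_i$ be the $D$th ancestor of $u_i$ in $T$. Nodes of equal height are incomparable, and distances between ancestors and descendants are no smaller in $T$ than in $Y_0$. So the subtrees $T_{a_i}$ are disjoint. Put $\lambda(x)=\{i:x\preceq u_i\}$. The skeleton is $\{x:|\lambda(x)|\ge2\}$, and the mark of a skeleton node $x$ is $\lambda(x)$.

For a node $v$ of a trace $Y$, define $m_Y(v;a,b)$ like $m(v;a,b)$, using sizes in $Y$ and the $\lfloor pa\ell\rfloor$th and $\lfloor pb\ell\rfloor$th ancestors in $Y$. If $Y$ is regular and $i=O(J\ell)$, then the $i$th ancestor of $v$ in $Y$ is at distance
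\[
i/p+O(\sqrt{J\ell L})=i/p+o(\ell)
\]
from $v$ in $T$. Also, each difference $T_u\setminus T_w$ with at least $\ell$ nodes retains a fraction $p+o(1)$ of them.

Say that a node $v$ of $Y$ \emph{matches} a landmark $u$ if its depth in $Y$ is at least $8pJ\ell$ and
\[
m_{Y_0}(u;7j+2,7j+5)\le2\,m_Y(v;7j+1,7j+6)\qquad\text{for all }0\le j<J.
\]
The lowest node $v\preceq u$ that survives in $Y$ is a match. Indeed, it is within distance $O(L)$ of $u$, so it is deep enough, and the set counted on the left is contained in the set counted on the right. Conversely, by the estimates above, any match $v$ has depth at least $7J\ell$ in $T$ and satisfies
\[
m(u;7j+3,7j+4)\le(2+o(1))\,m(v;7j,7j+7)\qquad\text{for all }0\le j<J.
\]
By (T3), it is within distance $D$ of $u$.

Choose a match $v_i$ for each $u_i$. Both nodes lie in $T_{a_i}$. A node inside some $T_{a_i}$ has at most one landmark and at most one chosen match in its subtree. For any other node $x$, both $x\preceq u_i$ and $x\preceq v_i$ are equivalent to $x\prec a_i$. Traces preserve ancestry, so this proves the first property.

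By regularity, every subtree of $T$ of height at least $H$ contains a landmark. By (T2), $\lambda$ is therefore not constant on any downward path with $R/3$ nodes. Off the skeleton, $\lambda$ takes at most two values along a downward path. So the root is in the skeleton, since otherwise the height of $T$ would be less than $R$, contradicting (T1). A piece consists of a downward path on which $\lambda$ is constant, together with off-skeleton subtrees attached to it. Along a downward path in a piece, $\lambda$ takes at most three values. This proves the second property.
\end{proof}

By (T1), each piece has at most $N$ nodes. Let $T^\circ$ be $T$ with each label extended to say whether the node is in the skeleton and, if it is, to give its mark. Let $T^*$ be the further extension in which all nodes carry their marks. The lemma turns regular traces of $T$ into traces of $T^\circ$.

\section{Learning a random tree}\label{sec:learn}
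We first show how to count patterns from traces. Given a pattern, \emph{relax} it as follows. Replace ``$x$ is the parent of $y$'' by $x\prec y$, and call the nodes strictly between $x$ and $y$ \emph{gap nodes}. Replace ``the set of children of $x$ is $\{y_1,\dots,y_j\}$'' by the conditions $x\prec y_i$. Here the gap nodes are the nodes strictly between $x$ and some $y_i$, and the proper descendants of $x$ that lie in no $T_{y_i}$.

For an assignment $\mathbf x$ satisfying the relaxed pattern, let $Z(\mathbf x)$ be the set of all its gap nodes. Call $\mathbf x$ \emph{admissible} if none of its entries is in $Z(\mathbf x)$, and put
\[
Q(\zeta)=\sum_{\mathbf x\text{ admissible}}\zeta^{|Z(\mathbf x)|}.
\]
The count of the original pattern is $Q(0)$. Let $\rho=\sqrt{(1+q)/2}$.

\begin{lemma}\label{lem:count}
Suppose that a $k$-pattern satisfies $Q(\rho)\le M$, for a known $M\ge2$. Its count can be found exactly, with probability at least $1-\delta$, from $p^{-k}M^{O(1)}\log(2/\delta)$ unordered traces.
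\end{lemma}
\begin{proof}
The relaxed conditions and the gap nodes are defined by labels, equality and ancestry, all of which are visible in a trace $Y$. For $0\le w\le1/2$, we can therefore compute
\[
\widehat Q(w)=\sum_{\mathbf x\text{ admissible, surviving}}p^{-e(\mathbf x)}\,w^{|Z(\mathbf x)\cap Y|},
\]
where $e(\mathbf x)$ is the number of distinct non-root entries. Its mean is $Q(q+pw)$. Since $q+pw^2\le\rho^2$, the triangle inequality bounds its $L^2$ norm by $p^{-k/2}Q(\rho)$.

Let $I=[q,\rho^2]$. The two-constants theorem~\cite{Ran}, applied to the disc of radius $\rho$ slit along $I$, gives $\theta=\theta(q)\in(0,1)$ with the following property. A polynomial bounded by $2M$ on the disc and by $\varepsilon$ on $I$ is bounded by $\varepsilon^\theta(2M)^{1-\theta}$ at $0$. Take $\varepsilon=(4M)^{-1/\theta}$, so that this bound is less than $1$.

Using medians of means, estimate $Q$ to within $\varepsilon/4$ on a grid in $I$ of spacing $c\varepsilon/M$, with $c$ small. This takes the stated number of traces. Choose any polynomial $Q'$ with nonnegative integer coefficients and $Q'(\rho)\le M$ that is within $\varepsilon/4$ of the estimates. By Cauchy's estimate, the derivative of $Q-Q'$ is $O(M)$ on $I$, so $|Q-Q'|\le\varepsilon$ there. Hence the integers $Q(0)$ and $Q'(0)$ are equal.
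\end{proof}

\begin{lemma}\label{lem:deck}
The $k$-deck of $T^*$ can be found, with probability at least $1-n^{-2}$, from $(kN)^{O(k)}$ unordered traces of $T^\circ$.
\end{lemma}
\begin{proof}
With probability at least $1-n^{-3}$, every node survives in one of the first $O(L)$ traces, so we learn which marks occur. It suffices to count patterns that specify the full label of every variable.

Suppose that a variable $x$ is required to be off the skeleton and to have mark $\sigma$. Add variables $u$ and $b$, and require that $u$ is a skeleton node with mark $\sigma$, that $b$ is an off-skeleton child of $u$, and that $b\preceq x$. Such $u$ and $b$ exist exactly when $x$ meets the requirement, and then they are unique. So each count in $T^*$ is a sum of counts of $3k$-patterns in $T^\circ$.

Consider the assignments with $j$ gap nodes that satisfy the relaxation of one of these patterns. Each skeleton variable has at most $N$ choices. Each $b$ is within distance $j+1$ of its $u$, so it has at most $N(j+1)^2$ choices by (T1). As $b$ is off the skeleton, $T_b$ lies within one piece, so $x$ has at most $N$ choices. Thus
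\[
Q(\rho)\le N^{3k}\sum_{j\ge0}(j+1)^{2k}\rho^j=(kN)^{O(k)}.
\]
The logarithm of the number of patterns is $O(kL)+2^{O(k)}$. Apply Lemma~\ref{lem:count} to all of them, using the same traces and a union bound.
\end{proof}

\begin{lemma}\label{lem:cells}
For some $k=O(h^{10}L^{3/4})$, every tree with the same $k$-deck as $T^*$ is isomorphic to $T^*$.
\end{lemma}
\begin{proof}
Call a node \emph{named} if it is the root, or if it is tall, is not fat, and has a profile that is unique in its piece. The \emph{boundary} of a named node $v$ consists of the named nodes whose nearest named proper ancestor is $v$. The \emph{cell} of $v$ is $T_v$ with the proper descendants of its boundary nodes removed.

We first bound the size of a cell. Let $U$ be its set of tall unnamed nodes. The set $U\cup\{v\}$ is connected, and the $h$-balls of its members cover the cell. Let $v_0$ be the $R$th ancestor of $v$, or the root if there is none. If $u\in U$ is within distance $R$ of $v$, then its whole piece lies in $B_{3R}(v_0)$, so $u$ is bad in that ball. By (T4), there are at most $S<R$ such nodes. By connectedness, they are all of $U$. Applying (T4) again, the cell has at most $S+h^4$ nodes.

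For a named node $v$ other than the root, let $\chi_v(x)$ be the indicator that $x$ has the same mark and profile as $v$. It has degree at most $h^4$, since it is a sum of indicators of isomorphism types of $B_h(x)$ with at most $h^4$ nodes. For the root, let $\chi_v(x)$ be one minus the number of parents of $x$.

Let $T'$ have the same $k$-deck as $T^*$. Since $\sum_x\chi_v(x)=1$, the function $\chi_v$ singles out one node $v'$ of $T'$. Summing $\chi_v(x)\chi_w(y)$ over $x=y$ and over $x\prec y$ shows that $v\mapsto v'$ is injective and preserves ancestry in both directions. So $T'$ splits into corresponding cells. In both trees, the indicator that $x$ belongs to the cell of $v$ is
\[
\sum_{y\preceq x}\chi_v(y)-\sum_{w}\sum_{y\prec x}\chi_w(y),
\]
where $w$ ranges over the boundary of $v$. It has degree $O(h^4)$.

Regard a cell as a tree in which each boundary leaf also carries its name $w$ as part of its label. To count a $t$-pattern in this tree, split into cases according to whether each variable is a particular boundary node or a non-boundary node of the cell. Each case is selected by a function of degree $O(h^4t)$. Within a case, the conditions mean the same as in the whole tree, except that conditions on names and on the children of boundary nodes have known truth values. So the count has degree $O(h^4t)$ as a function of the whole tree.

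By Theorem~\ref{thm:deck}, we may take $t=O(S^{3/4})=O(h^6L^{3/4})$ and conclude that corresponding cells are isomorphic. These isomorphisms respect the names, so they combine into an isomorphism from $T^*$ to $T'$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $q\in(0,1)$ and $\xi$ as in Definition~\ref{def:gw}. There is an algorithm that uses
\[
\exp\!\big(O((\log n)^{3/4}(\log\log n)^{11})\big)
\]
unordered TED traces and reconstructs any typical tree with any binary labels, up to isomorphism, with probability at least $1-1/n$. The tree $G_n$ is typical with probability at least $1-1/n$.
\end{theorem}
\begin{proof}
Use one trace as $Y_0$, and mark the others by Lemma~\ref{lem:align}. Take $k$ as in Lemma~\ref{lem:cells} and compute the $k$-deck of $T^*$ by Lemma~\ref{lem:deck}. Output any tree with this deck, with the added labels removed. The number of traces is $(kN)^{O(k)}$, which is the stated bound.

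This number is less than $n$, so all traces are regular except with probability $n^{-9}$. Condition on a regular $Y_0$ and its landmarks. Then $T^\circ$ is fixed, and the other traces, with their true marks, are independent traces of $T^\circ$. The algorithm can fail only if one of them is irregular, or if Lemma~\ref{lem:deck} fails on the truly marked traces. The total failure probability is less than $1/n$. The last sentence of the theorem is Lemma~\ref{lem:typical}.
\end{proof}

\begin{corollary}\label{cor:ordered}
Under the same assumptions, any typical ordered tree with any binary labels can be reconstructed, together with its order, from $\exp(O(\sqrt{\log n}\,(\log\log n)^{10}))$ ordered traces, with probability at least $1-1/n$.
\end{corollary}
\begin{proof}
Allow patterns to use the condition ``$x$ precedes $y$ in preorder.'' Deletions preserve it~\cite[Lemma~3]{Mar}, so Lemmas~\ref{lem:count} and~\ref{lem:deck} are unchanged. An ordered tree is determined by the depths and labels of its nodes in preorder, and the preorder rank of a node now has degree $1$. By (M), an ordered tree with $s$ nodes is determined by its $O(\sqrt{s\log s})$-deck. Using this in place of Theorem~\ref{thm:deck} gives Lemma~\ref{lem:cells} with $k=O(h^9\sqrt L)$.
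\end{proof}

\section{A lower bound for random trees}\label{sec:lower}
We construct two small trees whose unordered traces are very close, and then find them inside $G_n$. Fix $d\ge2$ with $\Pr(\xi=d)>0$. Since these trees will be used as subtrees, we allow their roots to be deleted. Let $\mu_A$ be the law of the unordered forest obtained in this way from a tree $A$ whose labels are all $0$. Write $\|\cdot\|$ for the $\ell_1$ norm.

\begin{lemma}\label{lem:pair}
For each $j\ge0$ there are non-isomorphic trees $A_j$ and $B_j$ of the same size $\Theta(4^j)$, in which every node has $0$ or $d$ children, such that $\|\mu_{A_j}-\mu_{B_j}\|\le2^{-2^j}$.
\end{lemma}
\begin{proof}
Let $[X,Y]$ be the tree whose root has as children $X$, $Y$ and $d-2$ leaves, and let $\bullet$ be a leaf. Put $F(X)=[X,\bullet]$ and $F_*(X)=[X,[\bullet,\bullet]]$. Define
\[
A_0=F^aF_*F^{a+1}(\bullet),\qquad B_0=F^{a+1}F_*F^a(\bullet).
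\]
These are not isomorphic, since the unique node with two non-leaf children is at different depths. Each application of $F$ adds a block of $d$ nodes, which is entirely deleted with probability $q^d$. Given the numbers of blocks above and below $F_*$ that are not entirely deleted, the two traces have the same law. These numbers are independent binomials with $a$ or $a+1$ trials. So $\|\mu_{A_0}-\mu_{B_0}\|\le1/4$ for a large constant $a$.

Next define
\[
A_{j+1}=[[A_j,A_j],[B_j,B_j]],\qquad B_{j+1}=[[A_j,B_j],[A_j,B_j]].
\]
The two non-leaf children of the root have isomorphic subtrees in $B_{j+1}$ and not in $A_{j+1}$. Because traces are unordered, $\mu_{[X,Y]}=\beta(\mu_X,\mu_Y)$ for a \emph{symmetric} bilinear map $\beta$ with $\|\beta(\mu,\nu)\|\le\|\mu\|\|\nu\|$. Write $\mu_{A_j}=\mu+\delta_j$ and $\mu_{B_j}=\mu-\delta_j$. Expanding gives
\[
2\delta_{j+1}=4\beta\big(\beta(\mu,\mu),\beta(\delta_j,\delta_j)\big)-4\beta\big(\beta(\mu,\delta_j),\beta(\mu,\delta_j)\big).
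\]
Hence $4\|\delta_{j+1}\|\le(4\|\delta_j\|)^2$. Since $4\|\delta_0\|\le1/2$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $q\in(0,1)$ and $\xi$ as in Definition~\ref{def:gw}. Let the labels of $G_n$ be all $0$, or independent uniform bits. There is $c>0$ such that any algorithm using at most $\exp(c\sqrt{\log n})$ unordered traces reconstructs $G_n$ with probability $o(1)$.
\end{theorem}
\begin{proof}
Fix orderings of $A_j$ and $B_j$, and let $s$ be their size. The preorder sequence of offspring numbers of $G_n$ is an i.i.d.\ sequence conditioned on an event of probability $\Theta(n^{-3/2})$. A block of $s$ consecutive terms that equals the sequence of $A_j$ gives a subtree equal to $A_j$. Choose $j$ with $4^j=\Theta(\log n)$ so that, before conditioning, a block matches $A_j$ and its labels with probability at least $n^{-1/2}$. Call a subtree equal to $A_j$ or $B_j$ a \emph{site}. By a Chernoff bound over disjoint blocks, $G_n$ has at least $t=\lceil\log n\rceil$ sites with probability $1-o(1)$.

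Exchanging $A_j$ and $B_j$ at a site preserves both the set of sites and the probability of the tree. Reveal everything except the contents of the first $t$ sites, which are then independent fair choices. Up to a known constant, the number of subtrees with the topology of $A_j$ is $\mathrm{Bin}(t,1/2)$. So no topology has conditional probability more than $O(t^{-1/2})$.

By Lemma~\ref{lem:pair}, any two ways of filling the sites give trace laws within total variation distance $t2^{-2^j}$. An algorithm with $m$ traces therefore succeeds with conditional probability at most $O(t^{-1/2})+mt2^{-2^j}$. Since $2^j=\Theta(\sqrt{\log n})$, this is $o(1)$ when $c$ is small.
\end{proof}

\section{Discussion}
For the random trees studied here, the logarithm of the number of unordered traces needed lies between $\Omega((\log n)^{1/2})$ and $(\log n)^{3/4+o(1)}$. We have not determined the exponent. The value $3/4$ enters only through Theorem~\ref{thm:deck}: if every $s$-node tree is determined by its $O(s^\alpha)$-deck, the same proof gives $\exp((\log n)^{\alpha+o(1)})$ traces. Theorem~\ref{thm:lower} then shows that $\alpha\ge1/2$, and we conjecture that $1/2$ is the right exponent in both problems. Our decoder uses exhaustive search, and we leave open whether $n^{o(1)}$ unordered traces can be decoded in polynomial time.

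\end{document}
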